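# Superfluous clusters in mixtures of stochastic differential equations with random effects: minimal penalty and critical horizon of BIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population of $N$ independent diffusions is observed on $[0,T]$. The drift is linear in a $d$-dimensional random effect whose law is a Gaussian mixture. We ask how much likelihood a superfluous component can gain. We prove an upper bound which is explicit in the observed information matrices, allows up to $N$ components and puts no constraint on the parameters. The bound is attained by Ornstein-Uhlenbeck and square-root models. There, each superfluous component increases twice the log-likelihood by $T(\mu_*+\omega_*\sqrt{2\log N})+O_P(\log\log N)$, with explicit constants $\mu_*,\omega_*$, and this is the minimal penalty for consistent selection. Consequently, BIC is consistent for fixed $T$ and up to an explicit critical horizon of order $\sqrt{\log N}$. Beyond it, the selected number of clusters grows like a power of $N$, whose exponent we compute.

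**Key Words:** BIC; likelihood ratio; minimal penalty; mixed-effects models; mixture distribution; stochastic differential equations

## 1 Introduction

Model-based clustering chooses the number of groups by weighing the likelihood gained by one more group against a penalty. The choice is sound only if the penalty exceeds what a non-existent group can gain. This paper computes that gain when the individuals are trajectories of diffusion processes.

The framework is that of Delattre *et al.* (2016). Individual $i=1,\dots,N$ is observed on $[0,T]$ and follows

$$dX_i(t)=\big(\phi_i'\,b(X_i(t))+a(X_i(t))\big)dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x. \tag{1}$$

The functions $a,b,\sigma$ are known. The random effects $\phi_i\in\mathbb R^d$ are *i.i.d.* with a Gaussian mixture law, and are independent of the independent Wiener processes $W_i$. These authors prove a consistency theorem for $d=1$ and a known number of components. When this number is unknown, they select it by BIC in a range that may extend to $N$.

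They also point out that the variances appearing in their likelihood are bounded from below, unlike those of an ordinary Gaussian mixture. This protection comes from the finiteness of the information $V_i$ carried by a trajectory. But $V_i$ is random, depends on $\phi_i$, and increases with $T$. Is the protection sufficient for BIC, and can the trajectories be too long?

Existing results do not answer this question. For ordinary mixtures, Keribin (2000) proves the consistency of BIC with compact parameters and a bounded order, and Nguyen and Nguyen (2025) weaken her regularity conditions for slightly larger penalties. Gassiat and van Handel (2013) remove the bound on the order for location mixtures with bounded or slowly growing parameter sets. In the bounded case they show that $\log\log N$ is the minimal order of a strongly consistent penalty. With an unbounded mean, the likelihood ratio of a two-component normal location mixture diverges (Hartigan, 1985), again at the rate $\log\log N$ (Liu and Shao, 2004). Tanaka and Takemura (2006) let a deterministic variance bound tend to zero, for a known order. For model (1), Maitra and Bhattacharya (2016) study maximum likelihood and posterior asymptotics. Kusano and Uchida (2026) select the number of clusters from diffusion coefficients, with $N$ fixed.

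We bound the gain of a superfluous component by an explicit function of the $V_i$'s, in every dimension. We then show that the bound is exact, up to $O_P(\log\log N)$, in two models simulated by Delattre *et al.* (2016) and in the model they retain for growth curves. Even for fixed $T$, the gain is of order $\sqrt{\log N}$ rather than $\log\log N$.

The lower bound places components on single individuals, as in the classical example of Kiefer and Wolfowitz (1956). The main work is to show that nothing does better. For this, we approximate the model locally by polynomial families, which avoids any expansion at the singularities of the mixture.

Section 2 contains the assumptions. Section 3 gives the general bound and its consequences for selection. Section 4 gives the exact results, and Section 5 some remarks. All proofs are in the Appendix.

## 2 Model, assumptions and notations

The horizon $T=T_N$ may depend on $N$, and satisfies $T\ge T_0$ for a fixed $T_0>0$. We write $L=\log N$. The abbreviation w.h.p. means "with probability tending to 1 as $N\to\infty$". Let $\mathbb Q_\varphi$ be the law of (1) when $\phi_i=\varphi$, and set

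$$U_i=\int_0^T\frac{b}{\sigma^2}(X_i(s))\,\big(dX_i(s)-a(X_i(s))ds\big),\qquad V_i=\int_0^T\frac{b\,b'}{\sigma^2}(X_i(s))\,ds. \tag{2}$$

The first three assumptions are those of Delattre *et al.* (2016) and are in force throughout.

**(H1)** $a$ and $b$ are Lipschitz, and $\sigma$ is Hölder with an exponent in $[1/2,1]$.

**(H2)** For all $\varphi$ and $T$, $\int_0^T\big((|b|^2+a^2)/\sigma^2\big)(X(s))\,ds<\infty$, $\mathbb Q_\varphi$-a.s.

**(H3)** At horizon $T_0$, the matrix $V_i$ is a.s. positive definite.

The laws $\mathbb Q_\varphi$ are then equivalent, and $d\mathbb Q_\varphi/d\mathbb Q_0=\exp(\varphi'U-\varphi'V\varphi/2)$.

Let $\Theta_M$ be the set of all $\theta=(\pi_\ell,\mu_\ell,\Omega_\ell)_{\ell\le M}$ with $\pi_\ell\ge0$, $\sum\pi_\ell=1$, $\mu_\ell\in\mathbb R^d$ and $\Omega_\ell$ positive semidefinite. The true parameter $\theta_0$ has $M_0$ distinct components, with positive weights and invertible covariance matrices. The corresponding law of $\phi_i$ is denoted by $G_0$.

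Put $Y_i=V_i^{-1}U_i$ and $Z_i=(Y_i,V_i)$, and let $P$ be the true law of $Z_i$. Write $n_d$ for the Gaussian density. Up to a factor free of $\theta$, the likelihood of $X_i$ is $f_\theta(Z_i)$, where

$$f_\theta(y,V)=\sum_{\ell=1}^M\pi_\ell\,n_d(y;\mu_\ell,\Omega_\ell+V^{-1}). \tag{3}$$

Thus, with $f_0=f_{\theta_0}$, the ratio $r_\theta=f_\theta/f_0$ satisfies $Pr_\theta=1$. Our object is

$$D_N(M)=2\sup_{\theta\in\Theta_M}S_N(r_\theta),\qquad S_N(r)=\sum_{i=1}^N\log r(Z_i). \tag{4}$$

By continuity, excluding zero weights and singular $\Omega_\ell$'s would not change $D_N(M)$. For a penalty $\mathrm{pen}\ge0$ per component, define

$$\hat M=\text{the smallest maximizer of }\ D_N(M)-M\,\mathrm{pen}\ \text{ over }\{1,\dots,N\}. \tag{5}$$

BIC corresponds to $\mathrm{pen}=p\log N$, where $p=(d+1)(d+2)/2$.

We need a mild size condition and an identifiability condition.

**(C1)** For some $A\ge1$, w.h.p. $L^{-A}I\le V_i\le N^AI$ for all $i\le N$.

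**(C2)** If $\nu$ is a finite linear combination of possibly degenerate Gaussian laws and $\int\mathbb Q_\varphi\,\nu(d\varphi)=0$ at horizon $T_0$, then $\nu=0$.

**Proposition 1.** *Condition (C2) holds when $d=1$. It also holds for the model $dX=(\phi_1-\phi_2X)dt+\sigma dW$. The lower bound in (C1) holds when $d=1$ and $b(x)\sigma(x)\neq0$ at the initial point.*

## 3 General bound and selection of the component number

For $v\in[1,\infty)^d$ with ordered coordinates $v_{[1]}\ge\dots\ge v_{[d]}$, set

$$\Gamma(v)=\sum_{j=1}^d\lceil j/2\rceil\log v_{[j]},\qquad n(v)=\#\{i:\ (V_i)_{jj}>v_j\text{ for some }j\}. \tag{6}$$

Let $\hat\Gamma=\Gamma(\hat v)$, where $\hat v_j=\max(1,\max_i(V_i)_{jj})$. This statistic is computable from the data. For $d=1$ it equals $\log^+\max_iV_i$.

**Theorem 1.** *Assume (C1). There is a constant $C$ such that, w.h.p., simultaneously for all $M\le N$ and $v\in[1,N^A]^d$,*

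$$D_N(M)\le M\big(\Gamma(v)-2\log M\big)^++CM\log\log N+C\,n(v)\log N. \tag{7}$$

*Assume also (C2). For each fixed $M$ there are $C_M,c>0$ such that, w.h.p.,*

$$D_N(M)\le(M-M_0)\hat\Gamma+C_M\log\log N\ \text{ if }M\ge M_0,\qquad D_N(M)\le-cN\ \text{ if }M<M_0. \tag{8}$$

The term $\log\log N$ cannot be dropped. Indeed, take $d=M_0=1$, $b/\sigma$ constant and $T$ fixed. Then $\hat\Gamma$ is constant, while $D_N(2)$ dominates the statistic studied by Liu and Shao (2004).

**Corollary 1.** *Assume (C1)-(C2). Let the penalty, possibly random, satisfy $\mathrm{pen}/N\to0$ and $\mathrm{pen}/\log\log N\to\infty$ in probability. If $\mathrm{pen}\ge(1+\varepsilon)\hat\Gamma$ w.h.p. for some $\varepsilon>0$, then $\hat M=M_0$ w.h.p.*

In particular, the penalty $\max(p\log N,2\hat\Gamma)$ is always consistent under (C1)-(C2). For moderate horizons, BIC needs no correction.

**Corollary 2.** *Assume (C2) and the lower bound in (C1). Assume that $|b/\sigma|$ is bounded by a polynomial on an interval containing the paths. There is $c>0$ such that BIC is consistent whenever $T_0\le T\le c\sqrt{\log N}$, and in particular for every fixed $T$.*

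## 4 Exact gain, minimal penalty and critical horizon

We consider three models, with a constant $\sigma>0$. They are Models (1) and (3) and equation (19) of Delattre *et al.* (2016). To each we attach a growth rate $\beta_i$.

**Model (I).** $dX_i=\phi_iX_i\,dt+\sigma\,dW_i$, with $\beta_i=2\phi_i$.

**Model (II).** $dX_i=(\phi_iX_i+\alpha)dt+\sigma\sqrt{X_i^+}\,dW_i$, where $x>0$ and $2\alpha\ge\sigma^2$, with $\beta_i=\phi_i$.

**Model (III).** $dX_i=(\phi_{i1}-\phi_{i2}X_i)dt+\sigma\,dW_i$, with $\beta_i=-2\phi_{i2}$.

The law of $\beta_i$ is a univariate Gaussian mixture. Let $\omega_*$ be the largest standard deviation of its components, and $\mu_*$ the largest mean among the components with that standard deviation. Set

$$\Gamma_N=T\big(\mu_*+\omega_*\sqrt{2\log N}\big). \tag{9}$$

**Theorem 2.** *In Models (I)-(III), let $T_0\le T=O(\sqrt{\log N})$. Then (C1)-(C2) hold, $\hat\Gamma=\Gamma_N+O_P(\log\log N)$ and, for each fixed $M\ge M_0$,*

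$$D_N(M)=(M-M_0)\,\Gamma_N+O_P(\log\log N). \tag{10}$$

The next result shows that $\Gamma_N$ is the minimal penalty, and counts the clusters selected with a smaller one.

**Theorem 3.** *In the setting of Theorem 2, let $\mathrm{pen}=o(N)$ be deterministic. Assume that $\mathrm{pen}/\Gamma_N\to\varrho\in[0,\infty]$ and $\Gamma_N/\log N\to\kappa\in[0,\infty)$. For $\varrho<1$, let $\gamma$ be the positive root of*

$$\sqrt{1-\kappa\gamma}=\varrho+2\gamma. \tag{11}$$

1. *If $\varrho>1$, then $\hat M=M_0$ w.h.p.*
2. *If $0<\varrho<1$, then $\log\hat M/\Gamma_N\to\gamma$ in probability.*
3. *If $\varrho=0$, then $\log\hat M\ge(\gamma-\varepsilon)\Gamma_N$ w.h.p., for every $\varepsilon>0$.*

For BIC one has $\varrho=p/\kappa$, which gives the following answer to our question.

**Corollary 3.** *In Models (I)-(III), define*

$$T_c=\frac{p}{\omega_*}\sqrt{\frac{\log N}{2}},$$

*where $p=3$ in Models (I)-(II) and $p=6$ in Model (III). Suppose that $T/T_c\to\tau\in[0,\infty)$. If $\tau<1$, BIC is consistent. If $\tau>1$, BIC selects $N^{\chi+o_P(1)}$ components, where $\chi\in(0,1)$ solves $p\tau\sqrt{1-\chi}=p+2\chi$.*

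For fixed $T$ we have $\kappa=0$ and $\gamma=(1-\varrho)/2$. Hence AIC, and every penalty of order $\log\log N$, selects at least

$$\exp\big\{(1-o_P(1))\,T\omega_*\sqrt{(\log N)/2}\big\}$$

components. Taking $\mathrm{pen}=0$, the same lower bound applies to the number of support points of any nonparametric maximum likelihood estimator of $G_0$. This exceeds every power of $\log N$. In Gaussian location mixtures with a subgaussian mixing law, by contrast, that estimator has $O(\log N)$ atoms (Polyanskiy and Wu, 2020).

## 5 Concluding remarks

The penalty needed to count clusters of diffusions is governed by the most informative trajectories. In Models (I)-(III), these belong to the few individuals with a large positive growth rate, which Gaussian random effects always produce eventually. Longer observation makes it profitable to give each of them a cluster of its own. Comparing $\hat\Gamma$ with $p\log N$ provides a simple diagnostic.

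The results are asymptotic, and the constants in front of $\log\log N$ are not explicit. The first design simulated by Delattre *et al.* (2016) lies far below the threshold, since there $\Gamma_N\approx0.5$ and $3\log N\approx13.8$. Our statements concern the global maximum of the likelihood, which a given EM run need not reach. We do not treat the boundary case $\varrho=1$, and we do not claim that the weights in (6) are optimal for $d\ge3$.

## 6 Appendix

Throughout, $N$ is large. The constants $c,C>0$ may change from line to line. They do not depend on $N$ or $v$, nor on $M$ unless $M$ is declared fixed.

We use the exponential inequality: a continuous local martingale started at $0$, with bracket at most $s$, leaves $(-u,u)$ with probability at most $2e^{-u^2/2s}$.

For each fixed $\delta>0$, w.h.p.,

$$\max_i|\phi_i|\le C\sqrt L,\qquad\max_i\sup_{t\le L^{-2}}|X_i(t)-x|\le\delta. \tag{12}$$

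The first bound is a Gaussian tail estimate. For the second, stop $X_i$ when it leaves $[x-\delta,x+\delta]$. Up to time $L^{-2}$ the drift contributes $O(L^{-3/2})$, and the martingale part reaches $\delta/2$ in absolute value with probability at most $2e^{-cL^2}$.

### 6.1 Proof of Proposition 1

The last assertion follows from (12) and the continuity of $b/\sigma$ at $x$, which give $V_i\ge cL^{-2}$.

Let $\nu$ be as in (C2), with $d=1$. Under $\mathbb Q_0$, the process $U_t$ defined by (2) at horizon $t$ is a continuous local martingale with bracket $V_t$. Put

$$F_j(t)=\int\varphi^je^{\varphi U_t-\varphi^2V_t/2}\,\nu(d\varphi).$$

The Gaussian tails of $\nu$ justify Itô's formula, which gives $dF_j=F_{j+1}dU$. The variable $F_0(t)$ is the density of $\int\mathbb Q_\varphi\,\nu(d\varphi)$ at horizon $t$, so $F_0\equiv0$ on $[0,T_0]$. By the occupation times formula, $\int\mathbf 1_{\{F_j=0\}}F_{j+1}^2\,dV=0$. By induction, a.s. all the $F_j$ vanish $dV$-a.e.

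Since $V_{T_0}>0$, there is a pair $(u,w)$ with $w\ge0$ such that all moments of $e^{\varphi u-\varphi^2w/2}\nu(d\varphi)$ vanish. This measure has Gaussian tails, hence $\nu=0$.

For the bivariate model, an affine change of $X$ and an invertible linear change of $\varphi$ reduce to $x=0$ and $\sigma=1$. Then $\mathbb Q_0$ is the Wiener measure. The density at horizon $t$ is $F(t,X_t,\int_0^tX,\int_0^tX^2)$, where

$$F(t,z,I_1,I_2)=\int\exp\Big(\varphi_1z-\tfrac12\varphi_2z^2-\tfrac t2(\varphi_1^2-\varphi_2)+I_1\varphi_1\varphi_2-\tfrac12I_2\varphi_2^2\Big)\nu(d\varphi).$$

This function is analytic on a ball around $0$ in $\mathbb R^4$. The Wiener measure has full support, so $F$ vanishes on the part of this ball where $0<t<T_0$ and $tI_2>I_1^2$. Hence it vanishes on the whole ball.

Evaluate $F$ and $\partial_zF$ at $z=0$. By uniqueness of Laplace transforms, $\nu$ and $\varphi_1\nu$ have zero images under

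$$\Psi(\varphi)=(\varphi_1^2-\varphi_2,\ \varphi_1\varphi_2,\ \varphi_2^2).$$

A point with $\varphi_2\ne0$ is alone in its fibre, so $\nu$ is carried by the line $\varphi_2=0$. On this line, the two conditions cancel the even and odd parts of $\nu$. □

### 6.2 Auxiliary lemmas

**Lemma 1.** *Under (C1), there is $B\ge1$ such that, w.h.p., for all $i$,*

$$(Y_i-\phi_i)'V_i(Y_i-\phi_i)\le CL,\qquad|Y_i|\le L^B,\qquad f_0(Z_i)\ge N^{-B}.$$

*Proof.* We use the method of mixtures (Robbins and Siegmund, 1970). The vector $\xi=U_i-V_i\phi_i$ equals $\int_0^T(b/\sigma)(X_i)dW_i$, so $\mathbb E\exp(u'\xi-u'V_iu/2)\le1$ for all $u$. Integrating over $u\sim\mathcal N(0,L^AI)$ gives

$$\mathbb E\Big[\det(I+L^AV_i)^{-1/2}\exp\big(\tfrac12\xi'(V_i+L^{-A}I)^{-1}\xi\big)\Big]\le1.$$

With probability at least $1-1/N$, the variable in brackets is at most $N^2$ for all $i$. With (C1), this yields $\xi'V_i^{-1}\xi\le CL$, which is the first bound. The second follows from (C1) and (12).

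For the third, take a true component $(\mu,\Omega)$ and set $\Sigma=\Omega+V_i^{-1}$. Since $\Sigma^{-1}\le V_i$ and $\Sigma^{-1}\le\Omega^{-1}$, we have $(Y_i-\mu)'\Sigma^{-1}(Y_i-\mu)\le CL$. Moreover $\det\Sigma\le L^C$. □

The next lemma is the source of the weights in (6).

**Lemma 2.** *Let $u_1,\dots,u_n\ge1$ and $0<\rho\le1$. Let $\mathcal P(u)$ be the set of symmetric $n\times n$ matrices $\Sigma\ge I$ with $\Sigma_{jj}\le u_j$ for all $j$. Then $\mathcal P(u)$ is covered by at most*

$$C_n\,\rho^{-n(n+1)/2}\,(1+\log u_{[1]})^n\prod_{j=1}^nu_{[j]}^{\lfloor j/2\rfloor/2}$$

*sets of the form $\{\Sigma:-\rho\Sigma_*\le\Sigma-\Sigma_*\le\rho\Sigma_*\}$, with $\Sigma_*\in\mathcal P(u)$.*

*Proof.* Consider the distance $\inf\{t:e^{-t}\Sigma\le\tilde\Sigma\le e^t\Sigma\}$ and the measure $\mathfrak m(d\Sigma)=(\det\Sigma)^{-(n+1)/2}d\Sigma$. Both are invariant under congruence. Hence every ball of radius $\rho/4$ has measure at least $c\rho^{n(n+1)/2}$.

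A maximal $\rho/2$-separated subset of $\mathcal P(u)$ provides centres for the required covering. The open balls of radius $\rho/4$ around its points are disjoint. They lie in $\frac12\mathcal P(4u)$, which has the same measure as $\mathcal P(4u)$. It therefore suffices to bound $\mathfrak m(\mathcal P(u))$.

We use the Cholesky factorization with diagonal pivoting. After one of the $n!$ permutations of the coordinates, $\Sigma=G\,\mathrm{diag}(q)\,G'$, where $G$ is unit lower triangular, $|G_{jk}|\le1$ and $q_1\ge\dots\ge q_n$. For $\Sigma\in\mathcal P(u)$ we also have $1\le q_j\le u_j$ and $G_{jk}^2q_k\le u_j$. The Jacobian is $\prod_kq_k^{n-k}$, so

$$\mathfrak m(d\Sigma)=\prod_{k<j}(q_k/q_j)^{1/2}\;dG\;\prod_k\frac{dq_k}{q_k}.$$

Integrating over $G$ leaves a density at most $C_n\prod_{k<j}(\min(q_k,u_j)/q_j)^{1/2}$ with respect to $\prod dq_k/q_k$. Now

$$\sum_{k<j}\log\frac{\min(q_k,u_j)}{q_j}=\int_0^\infty\#\{k<j:\ q_j<e^s\le\min(q_k,u_j)\}\,ds.$$

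Let $n_s$ be the number of indices $l$ with $u_l\ge e^s$. A counted pair consists of two such indices, one with $q\ge e^s$ and one with $q<e^s$. There are at most $\lfloor n_s^2/4\rfloor=\sum_{j\le n_s}\lfloor j/2\rfloor$ such pairs. The integral is thus at most $\sum_j\lfloor j/2\rfloor\log u_{[j]}$. Integrating over $q$ concludes the proof. □

**Lemma 3.** *Let $\mathcal S$ be a finite subset of the image of a polynomial map of degree at most $n$ from $\mathbb R^k$ to a Hilbert space, where $n,k\ge1$. Suppose that $\mathcal S$ lies in a ball of radius $R$ and is $\varepsilon R$-separated, with $\varepsilon\le1$. Then $|\mathcal S|\le(Cn/\varepsilon)^{2k}$, where $C$ is absolute.*

*Proof.* We combine the random separation argument of Dudley (1978) with the following theorem of Warren (1968): $m\ge k$ real polynomials of degree at most $n$ in $k$ variables realize at most $(4enm/k)^k$ vectors of strict signs.

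We may assume that the space is finite-dimensional and that the ball is the unit ball. For distinct $u,w\in\mathcal S$, the angle between $(u,1)$ and $(w,1)$ has sine at least $\|u-w\|/2\ge\varepsilon/2$. An affine function with independent standard Gaussian coefficients therefore has opposite signs at $u$ and $w$ with probability at least $\varepsilon/(2\pi)$.

Take $m=k+\lceil4\pi\varepsilon^{-1}\log|\mathcal S|\rceil$ independent such functions. With probability at least $1/2$, they separate all pairs. Composing them with the polynomial map and applying Warren's theorem, we find that $s=|\mathcal S|^{1/k}$ satisfies

$$s\le4en\,(2+4\pi\varepsilon^{-1}\log s)\le Cn\varepsilon^{-1}\sqrt s.\qquad□$$

The point of the next lemma is that the factor in front of $w$ tends to $1$.

**Lemma 4.** *Let $k\ge1$. Let $\mathcal C$ be a class of positive functions $r$ with $\log r$ bounded and $Pr\le1+1/N$. Suppose that:*

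- *(a) $\|\log(r/\bar r)\|_\infty\le L^{-2}$ for all $r,\bar r\in\mathcal C$;*
- *(b) for this distance, $\mathcal C$ contains a $1/N$-net with at most $e^{kL^2}$ elements;*
- *(c) there is a polynomial map of degree at most $L$ from $\mathbb R^k$ to $\mathbb L^2(P)$ whose image comes within $N^{-2}$ of every $r\in\mathcal C$.*

*Then, for $N$ larger than an absolute constant and all $w\ge0$,*

$$\mathbb P\Big(\sup_{r\in\mathcal C}S_N(r)>(1+2/L)\,w+Ck\log L\Big)\le e^{-w}+e^{-kL^2}.$$

*Proof.* Replacing $\mathcal C$ by the net changes the supremum by at most $1$, so we assume $|\mathcal C|\le e^{kL^2}$. Set $\eta=L^{-2}$ and $h^2(r)=P(\sqrt r-1)^2\le4$.

Fix $r_*\in\mathcal C$, let $\mathcal A=\{1/4\le r_*\le4\}$, and write $\|f\|^2=P(f^2\mathbf 1_{\mathcal A})$. By (a), every $r\in\mathcal C$ takes values in $[1/5,5]$ on $\mathcal A$, and outside $[1/3,3]$ on $\mathcal A^c$. Hence

$$\|r-1\|\le4h(r),\qquad P(\mathcal A^c)\le6h^2(r). \tag{13}$$

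*Partition.* As in the usual peeling argument (van de Geer, 2000), put $\delta_j=2^j/\sqrt N$. Place $r$ in shell $j$ if $j\ge0$ is the first index with $h(r)\le\delta_j$. There are at most $L$ shells, and on shell $j$ we have $N\delta_j^2/4\le Nh^2(r)+1$.

Take a maximal $\eta\delta_j/2$-separated subset of shell $j$ for $\|\cdot\|$. By (c) and (13), the polynomial approximants of its points are $\eta\delta_j/4$-separated and lie within $5\delta_j$ of $1$. By Lemma 3, there are at most $L^{7k}$ of them. Thus $\mathcal C$ splits into at most $L^{8k}$ pieces, each contained in some shell $j$ and of diameter at most $\eta\delta_j$. In each piece, choose a representative $\bar r$ maximizing $P\log r$.

*Oscillation on a piece.* For $r$ in the piece of $\bar r$, the function $g=\log(r/\bar r)$ satisfies $Pg\le0$ and $|g|\le\eta$. By (13),

$$Pg^2\le25\|r-\bar r\|^2+\eta^2P(\mathcal A^c)\le31\eta^2\delta_j^2.$$

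By Bernstein's inequality (Boucheron *et al.*, 2013, Theorem 2.10), $\sum_i(g(Z_i)-Pg)\le\sqrt{2uNPg^2}+\eta u$ with probability at least $1-e^{-u}$. Take $u=2kL^2$. With probability at least $1-e^{-kL^2}$, for all $r\in\mathcal C$,

$$S_N(r)-S_N(\bar r)\le\frac{\sqrt{124kN}\,\delta_j}{L}+2k\le\frac{N\delta_j^2}{4L}+\frac{124k}{L}+2k\le\frac{Nh^2(\bar r)}{L}+4k. \tag{14}$$

*Representatives.* Let $\epsilon=1/L$. The weighted arithmetic-geometric mean inequality gives $r^{1-\epsilon}\le(1-2\epsilon)r+2\epsilon\sqrt r$. Hence $Pr^{1-\epsilon}\le1+1/N-\epsilon h^2(r)$, and

$$\mathbb E\exp\big((1-\epsilon)S_N(r)+\epsilon Nh^2(r)\big)\le e.$$

By Markov's inequality, with probability at least $1-e^{-w}$, all representatives satisfy

$$S_N(\bar r)+Nh^2(\bar r)/L\le(1+2/L)(w+1+8k\log L).$$

Adding (14) proves the lemma. □

### 6.3 Proof of Theorem 1

Rounding each $v_j$ up to a power of $e$ increases $\Gamma(v)$ by a bounded amount and does not increase $n(v)$. We may therefore restrict $v$ to a grid of at most $(AL+2)^d$ points of $[1,eN^A]^d$. Fix such a $v$, and let

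$$\mathcal Z_v=\{(y,V):\ |y|\le L^B,\ V\ge L^{-A}I,\ V_{jj}\le v_j\text{ for all }j,\ f_0(y,V)\ge N^{-B}\}.$$

Let $\omega_0$ be half the smallest eigenvalue of the true covariance matrices. Call a component *wide* if $\Omega\ge\omega_0I$.

**Step 1: a component is a positive semidefinite matrix.** Put $\Delta=d^{-1}\mathrm{diag}(1/v_j)$. For $z=(y,V)\in\mathcal Z_v$ we have $0\le V^{-1}-\Delta\le L^AI$. Let $E_z$ denote expectation with respect to $\zeta\sim\mathcal N(y,V^{-1}-\Delta)$, and let $\xi=(1,\zeta')'$.

For a component $(\pi,\mu,\Omega)$ with $\pi>0$, we have $\pi\,n_d(\zeta;\mu,\Omega+\Delta)\le N^{Ad}$. This function of $\zeta$ can thus be written $N^{Ad}e^{-\xi'H\xi}$, where $H=(H_{jk})_{0\le j,k\le d}$ is positive semidefinite. By convolution,

$$\pi\,n_d(y;\mu,\Omega+V^{-1})=N^{Ad}\,E_z\,e^{-\xi'H\xi}. \tag{15}$$

The lower $d\times d$ block of $H$ is $\frac12(\Omega+\Delta)^{-1}$. So $H_{jj}\le dv_j/2$ for $j\ge1$, and $H_{jj}\le1/(2\omega_0)$ if the component is wide.

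Let $R=L^{A+B+2}$. For $z\in\mathcal Z_v$, the event $|\xi|>R$ has probability at most $e^{-L^2}$. Call the component *negligible* if $\pi=0$, or if $\xi'H\xi>L^2$ for all $\xi=(1,\zeta')'$ with $|\xi|\le R$. A negligible component contributes at most $2N^{Ad}e^{-L^2}$ to $f_\theta$ on $\mathcal Z_v$. For any other component, the triangle inequality gives $\sqrt{H_{00}}\le L+CRN^{A/2}$, hence $1+H_{00}\le N^{A+1}$.

**Step 2: boxes.** Apply Lemma 2 to $I+H$, with $n=d+1$, $\rho=R^{-2}L^{-3}$ and diagonal bounds $N^{A+1},2dv_1,\dots,2dv_d$. The largest bound receives the exponent $0$. The non-negligible components are therefore covered by $L^Ce^{\Gamma(v)/2}$ *boxes*

$$\{H=H_*+\rho\,(I+H_*)^{1/2}\,t\,(I+H_*)^{1/2}:\ t\text{ symmetric},\ \|t\|_{op}\le1\},\qquad H_*\ge0.$$

By the same lemma, the wide non-negligible components are covered by a second family of only $L^C$ boxes. Assign each non-negligible component to a box containing it, using the second family for wide components. The total number of boxes is $J\le L^Ce^{\Gamma(v)/2}$.

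For a given box, put

$$\mathcal E=\{|\xi|\le R,\ \xi'H_*\xi\le2L^2\},\qquad F_H(z)=N^{Ad}E_z\big[e^{-\xi'H\xi}\mathbf 1_{\mathcal E}\big].$$

If $|\xi|\le R$ and $\xi\notin\mathcal E$, then $\xi'H\xi\ge2(1-\rho)L^2-\rho R^2\ge L^2$. So $F_H$ is smaller than (15), by at most $2N^{Ad}e^{-L^2}$. For $\theta\in\Theta_M$ with $M\le N$, define

$$\tilde r_\theta=\frac1N+\frac{\mathbf 1_{\mathcal Z_v}}{f_0}\sum_\ell F_{H_\ell},$$

where the sum runs over the non-negligible components. Then $1/N\le\tilde r_\theta\le r_\theta+1/N$ everywhere, and $r_\theta\le\tilde r_\theta$ on $\mathcal Z_v$.

On the events of (C1) and Lemma 1, exactly $n(v)$ observations lie outside $\mathcal Z_v$, and $r_\theta(Z_i)\le N^C$ for all $i$ and $\theta$. Therefore

$$S_N(r_\theta)\le S_N(\tilde r_\theta)+CL\,n(v). \tag{16}$$

**Step 3: cells.** A *cell* is the set of functions $\tilde r_\theta$, $\theta\in\Theta_M$, that use a given multiset of boxes. It is parametrized by the matrices $t_\ell$, that is, by at most $k=pM$ real variables.

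On $\mathcal E$, the quantity $\xi'(H-H_*)\xi$ is linear in $t$ and bounded by $2L^{-3}\|t\|_{op}$ in absolute value. Hence $\log\tilde r_\theta$ is $2L^{-3}$-Lipschitz from the norm $\max_\ell\|t_\ell\|_{op}$ to the uniform norm. This gives condition (a) of Lemma 4. It also shows that every subset of a cell contains a $1/N$-net with at most $(3N)^k\le e^{kL^2}$ points, which gives (b).

For (c), replace $e^{-\xi'(H-H_*)\xi}$ in $F_H$ by its Taylor polynomial of degree $\lfloor L\rfloor$. The result is polynomial in $(t_\ell)$, with bounded coefficients. The error on $\tilde r_\theta$ is at most $N^C(2L^{-3})^L\le N^{-2}$. Thus Lemma 4 applies to every cell.

**Step 4: proof of (7).** The number of cells is at most $K=\binom{J+M}{M}\le(e(1+J/M))^M$. Hence

$$\log K\le M\big(\Gamma(v)/2-\log M\big)^++CM\log L\le CML.$$

Apply Lemma 4 to each cell with $w=\log K+(d+2)M\log L$. Outside an event of probability at most $2L^{-(d+2)M}$,

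$$\sup_{\theta\in\Theta_M}S_N(\tilde r_\theta)\le\log K+CM\log L.$$

The sum of these probabilities over $M\ge1$ and over the grid tends to $0$. Together with (16), this proves (7).

**Step 5: proof of (8).** Fix $M$. Let $\Theta_M^-$ be the set of $\theta\in\Theta_M$ with fewer than $M_0$ wide components. If $M<M_0$, it is all of $\Theta_M$. We claim that

$$\sup_{\theta\in\Theta_M^-}P\sqrt{r_\theta}\le1-c_0\quad\text{for some }c_0>0\text{ independent of }T\ge T_0. \tag{17}$$

By Jensen's inequality, $P\sqrt{r_\theta}$ is non-increasing in the horizon, so we may take $T=T_0$. Suppose that $P\sqrt{r_{\theta_n}}\to1$ with $\theta_n\in\Theta_M^-$. Then $\sqrt{r_{\theta_n}}\to1$ in $\mathbb L^2(P)$.

Along a subsequence, each component either converges or satisfies $|\mu|+\|\Omega\|\to\infty$. In the second case, its contribution to (3) tends to $0$ pointwise. The limits of the other components form a sub-probability Gaussian mixture $G$ with $\int\mathbb Q_\varphi\,G(d\varphi)=\int\mathbb Q_\varphi\,G_0(d\varphi)$. By (C2), $G=G_0$.

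However, fewer than $M_0$ components of $G$ have smallest eigenvalue larger than $\omega_0$. After convolution with $\mathcal N(0,I)$, this contradicts the linear independence of distinct Gaussian densities (Yakowitz and Spragins, 1968). So (17) holds.

Take for $v$ the largest grid point, so that $n(v)=0$ w.h.p. By Step 3, the functions $\tilde r_\theta$, $\theta\in\Theta_M^-$, contain a $1/N$-net of size at most $e^{L^3}$. Each element $r$ of this net has $P\sqrt r\le1-c_0/2$. By Markov's inequality,

$$\mathbb P\big(S_N(r)>-c_0N/2\big)\le e^{-c_0N/4}.$$

With (16), we get $\sup_{\Theta_M^-}S_N(r_\theta)\le1-c_0N/2$ w.h.p. This settles the case $M<M_0$.

For $M\ge M_0$, the parameters outside $\Theta_M^-$ occupy at most $(1+L^C)^{M_0}(1+J)^{M-M_0}$ cells. Repeat Step 4 with this value of $K$, and choose for $v$ the rounding of $\hat v$. This gives (8). □

### 6.4 Proof of Corollaries 1 and 2

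Note that $D_N(M_0)\ge0$. Choose $M_1>M_0$ such that $M\le(1+\varepsilon/2)(M-M_0)$ for all $M>M_1$. By (7) with $v=\hat v$, w.h.p., for all $M_1<M\le N$,

$$D_N(M)\le(M-M_0)(1+\varepsilon/2)(\hat\Gamma+C\log L)<(M-M_0)\,\mathrm{pen}.$$

The finitely many remaining values $M\neq M_0$ are excluded by (8). This proves Corollary 1.

Under (H1), the functions $a,b,\sigma$ have at most linear growth. By Itô's formula, $\log(1+X_i^2)$ has drift at most $C(1+|\phi_i|)$ and a bounded diffusion coefficient. By (12) and the exponential inequality, w.h.p.,

$$\max_i\sup_{t\le T}\log(1+X_i(t)^2)\le CT\sqrt L.$$

The polynomial bound on $|b/\sigma|$ then gives $\hat\Gamma\le C'T\sqrt L$, where $C'$ does not depend on $T\ge T_0$. If $T\le\sqrt L/C'$, then (C1) holds and $\hat\Gamma\le L$ w.h.p. Since $p\ge3$, Corollary 1 applies to BIC. □

### 6.5 Proof of Theorem 2

**Lemma 5.** *In the setting of Theorem 2:*

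1. *w.h.p., for all $i$, $V_i\ge L^{-4}I$ and $(V_i)_{dd}\le L^Ce^{T\beta_i^+}$;*
2. *there is $\beta_0>0$ such that, on $\{\beta_i\ge\beta_0\}$, $\ \mathbb P(\det V_i\ge c\beta_i^{-2}e^{T\beta_i}\mid\phi_i)\ge1/2$.*

*Proof.* We drop the index $i$.

*Models (I) and (III).* Put $\lambda=\beta/2$, and set $\phi_1=0$ in Model (I). In both models $dX=(\phi_1+\lambda X)dt+\sigma dW$ and $V_{dd}=\sigma^{-2}\int_0^TX^2$. We have

$$X(t)=xe^{\lambda t}+\phi_1\int_0^te^{\lambda s}ds+\sigma W(t)+\sigma\lambda\int_0^te^{\lambda(t-s)}W(s)\,ds.$$

So $|X(t)|\le e^{\lambda^+T}(|x|+|\phi_1|T+2\sigma\sup_{s\le T}|W(s)|)$. W.h.p., $\sup|W|\le L$ for all individuals, and the upper bound follows.

For the lower bound, cut $[0,T_0]$ into $n=\lceil L\rceil$ equal intervals. The squared $\mathbb L^2[0,T_0]$-distance from $W$ to the affine functions is at least $(T_0/n)^2\sum_{j\le n}\zeta_j$. Here the $\zeta_j$ are *i.i.d.*, positive, and their law does not depend on $n$. Choose $c$ with $\mathbb P(\zeta_1<c)\le e^{-2}$. With probability at least $1-N^{-2}$, the squared distance is then at least $c'L^{-2}$.

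Since $\sigma W(t)=X(t)-x-\phi_1t-\lambda\int_0^tX$, the distance from $\sigma W$ to the affine functions is at most $1+|\lambda|T_0$ times the distance from $X$ to the constants. Hence, w.h.p. for all individuals,

$$\inf_{z\in\mathbb R}\int_0^T(X-z)^2\ge cL^{-3}.$$

This suffices for Model (I). In Model (III), for a unit vector $u$,

$$\sigma^2u'Vu=\int_0^T(u_1-u_2X)^2\ge c\,u_2^2L^{-3}.$$

If $|u_2|\le1/(2|x|+4)$, we use (12) instead. It gives $|u_1-u_2X|\ge1/3$ on $[0,L^{-2}]$. This proves part 1.

For part 2, let $\lambda T\ge3$ and

$$g=\sqrt{\lambda/2}\,\big(\mathbf 1_{[T-1/\lambda,\,T]}-\mathbf 1_{[T-2/\lambda,\,T-1/\lambda)}\big).$$

This function has norm $1$ and is orthogonal to constants. Hence, in both models,

$$\det V\ge c\inf_z\int_0^T(X-z)^2\ge c\Big(\int_0^TgX\Big)^2.$$

Given $\phi$, the variable $\int gX$ is Gaussian. Its variance is at least

$$\sigma^2\Big(\int g(t)e^{\lambda t}dt\Big)^2\int_0^{T-2/\lambda}e^{-2\lambda s}ds\ge c\lambda^{-2}e^{2\lambda T}.$$

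Whatever its mean, a Gaussian variable exceeds half its standard deviation in absolute value with probability at least $1/2$. This proves part 2.

*Model (II).* Here $V=\sigma^{-2}\int_0^TX$, and the lower bound in part 1 was obtained in Section 6.1. The process $\tilde X(t)=e^{-\beta^+t}X(t)$ has drift at most $\alpha$. Its martingale part $\mathcal M$ satisfies $d\langle\mathcal M\rangle=\sigma^2e^{-\beta^+t}\tilde X\,dt$.

Stop $\tilde X$ when it reaches $L^2$. By the exponential inequality, this occurs before time $T$ with probability at most $2\exp(-L^2/(8\sigma^2T))\le N^{-2}$. The upper bound follows.

For $\beta\ge1$, we have $\tilde X(t)=x+\alpha\int_0^te^{-\beta s}ds+\mathcal M(t)$. Given $\phi$, we thus have $\mathbb E\tilde X(t)\le x+\alpha$ and $\mathbb E\langle\mathcal M\rangle_T\le C/\beta$. For large $\beta$, Doob's inequality shows that $\inf_{t\le T}\tilde X(t)\ge x/2$ with probability at least $1/2$. On this event, $V\ge ce^{\beta T}/\beta$. □

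In Model (III), $(V_i)_{11}=T/\sigma^2\le L$. Lemma 5, (12) and Proposition 1 therefore give (C1)-(C2) in all three models. For $1\le m\le N$, set

$$t_m=\mu_*+\omega_*\sqrt{2\log(N/m)},$$

so that $\Gamma_N=Tt_1$.

**Lemma 6.** *Let $m=m_N$ be deterministic integers with $1\le m\le N^{1-\varepsilon}$ for some $\varepsilon>0$. Then, w.h.p.,*

$$D_N(M)\le M(Tt_m-2\log M)^++CM\log L+CL(m-1)\quad\text{for all }M\le N, \tag{18}$$

$$D_N(M_0+m)\ge m\,(Tt_m-2\log m-C\log L). \tag{19}$$

*Moreover, $|\hat\Gamma-\Gamma_N|\le C\log L$ w.h.p.*

*Proof.* Let $g_\beta$ be the density of $\beta_i$. As $t\to\infty$,

$$g_\beta(t)\asymp e^{-(t-\mu_*)^2/2\omega_*^2},\qquad\mathbb P(\beta_i>t)\asymp g_\beta(t)/t.$$

Thus $N\,\mathbb P(\beta_i>t_m)\asymp m/\sqrt L$. By Markov's inequality, w.h.p. at most $m-1$ individuals have $\beta_i>t_m$.

Take $v_d=L^Ce^{Tt_m}$, and $v_1=L$ in Model (III). Enlarging $A$ if needed, $v\in[1,N^A]^d$. We have $\Gamma(v)=Tt_m+O(\log L)$, and $n(v)\le m-1$ by Lemma 5. So (7) gives (18). For $m=1$, we also get $\hat\Gamma\le\Gamma_N+C\log L$.

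Next, count the individuals that satisfy both $\beta_i>t_{mL}$ and the determinant bound of Lemma 5. Their number is binomial with mean at least $cm\sqrt L$. W.h.p. we can therefore choose a set $\mathcal I$ of $m$ of them. Since $T(t_m-t_{mL})=O(\log L)$ and $\beta_i\le C\sqrt L$,

$$\log\det V_i\ge Tt_m-C\log L,\qquad i\in\mathcal I. \tag{20}$$

For $m=1$, Hadamard's inequality then gives $\hat\Gamma\ge\Gamma_N-C\log L$.

Let $i\in\mathcal I$ and $w_i=(V_i^{-1})_{dd}$. Then $w_i\le L/\det V_i\le e^{-c\sqrt L}$. By Lemma 1, the last coordinates satisfy $|Y_{id}-\phi_{id}|\le\sqrt{CLw_i}$. When $d=2$, in each true component of (3), the conditional variance of the first coordinate given the second is at least $\omega_0$. In all cases, summing over the true components and using (12),

$$f_0(Z_i)\le C\sum_\ell n_1\big(Y_{id};\mu_{\ell d},(\Omega_\ell)_{dd}+w_i\big)\le Cg_\beta(\beta_i)\le CmL/N. \tag{21}$$

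Consider the mixing law

$$(1-m/N)\,G_0+N^{-1}\sum_{i\in\mathcal I}\delta_{Y_i},$$

which corresponds to some $\theta\in\Theta_{M_0+m}$. For $i\in\mathcal I$, we have $r_\theta(Z_i)\ge c\sqrt{\det V_i}/(Nf_0(Z_i))$. For the other individuals, $r_\theta(Z_i)\ge1-m/N$, and $(N-m)\log(1-m/N)\ge-m$. With (20) and (21), this gives (19). □

The upper bound in (10) follows from (8) and the estimate of $\hat\Gamma$. The lower bound is (19) with $m=M-M_0$, or $D_N(M_0)\ge0$ when $M=M_0$. □

### 6.6 Proof of Theorem 3 and Corollary 3

Since $\Gamma_N\ge c\sqrt L$, we have $\log L=o(\Gamma_N)$. Part 1 follows from Corollary 1 and Theorem 2.

Let $\varrho<1$. The estimator $\hat M$ maximizes $\mathcal K(M)=D_N(M)-(M-M_0)\,\mathrm{pen}$, and $\mathcal K(M_0)\ge0$. On $\{u\ge0:\kappa u<1\}$, the function

$$\psi(u)=\sqrt{1-\kappa u}-2u-\varrho$$

is strictly decreasing, positive at $0$, and vanishes at $\gamma$. For $u>0$ in this set, Lemma 6 applies to $m=\lceil e^{u\Gamma_N}\rceil$, and $Tt_m/\Gamma_N\to\sqrt{1-\kappa u}$.

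*Lower bound.* Let $0<u'<u<\gamma$. By (19), w.h.p.,

$$\mathcal K(M_0+m)\ge e^{u\Gamma_N}\,\Gamma_N\,\psi(u)/2.$$

By (18) with $m=1$, $\mathcal K(M)\le Ce^{u'\Gamma_N}\Gamma_N$ for all $M\le e^{u'\Gamma_N}$. Hence $\hat M>e^{u'\Gamma_N}$ w.h.p. This proves part 3 and half of part 2.

*Upper bound.* Let $\varrho>0$ and $\gamma<u<u'$, with $\kappa u<1$. Uniformly over $M\ge e^{u'\Gamma_N}$, we have $Lm/M\to0$. By (18), w.h.p., for all these $M$,

$$\mathcal K(M)\le M\,\Gamma_N\big((\psi(u)+\varrho)^+-\varrho+o(1)\big)<0.$$

Hence $\hat M<e^{u'\Gamma_N}$ w.h.p., which completes part 2.

Finally, if $T/T_c\to\tau$, then $\kappa=p\tau$, and BIC has $\varrho=1/\tau$. Multiplying (11) by $\kappa$ and setting $\chi=\kappa\gamma$ gives Corollary 3. □
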